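# Sharp Limits on Inverse-Optimal Costs with a Prescribed Fixed-Time Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse-optimal fixed-time design prescribes the exact decay of a $C^1$ value function and then constructs a running cost that is quadratic in the input. In Vu (2026a), this cost contains a state–control cross term and may be negative. This paper determines how far these two features can be removed near the origin. For a $C^2$ control-affine plant and a constant control weight, a nonnegative cost without a cross term exists if and only if the plant is fully actuated at the origin. For plants $y^{(r)}=\theta(x)+G(x)u$ with $r\ge2$, Lipschitz data and invertible $G$, a design with continuous feedback exists if and only if the low-order decay exponent satisfies $\gamma_1>1-1/r$. With state-dependent weights allowed, the largest fraction of the control effort that the cost can dominate is then of order $\big(1-(r-1)(1-\gamma_1)\big)^2/(r-1)^2$, with absolute constants. The impossibility results assume neither convexity nor homogeneity of the value function.

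## 1. Introduction

Inverse optimality is useful because of the form of the cost. A regulator that minimizes a nonnegative state penalty plus a quadratic control penalty has guaranteed stability margins (Kalman, 1964; Freeman and Kokotović, 1996). If a cross term is allowed, every feedback with a smooth Lyapunov function satisfies a Hamilton–Jacobi–Bellman (HJB) equation, and the margins depend on the cross term (Haddad and Chellaboina, 2008).

Inverse-optimal methods have been extended to finite-time and predefined-time stabilization (Haddad and L'Afflitto, 2016; Jiménez-Rodríguez et al., 2017). Vu (2026a) uses such a construction to supply the cost for integral reinforcement learning, and related designs appear in Vu (2026b) and Vu and Doan (2026). The value function is required to follow a fixed-time decay law with equality. Appendix B of Vu (2026a) observes that the resulting cost can be negative. In addition, the small-control hypotheses of that paper imply full actuation (Remark 1 below).

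Existing results do not say whether another value function or feedback could avoid these limitations. Universal formulas produce costs without cross terms but do not assign the decay (Freeman and Kokotović, 1996; Krstic and Bhan, 2026). Controllability functions assign the settling time of integrator chains exactly (Choque Rivero et al., 2004; Korobov and Andriienko, 2023), but they form a particular ellipsoidal family. Recent limits for prescribed-time regulation concern time-varying gain budgets (Abdel Aal et al., 2026). The closest lower bound known to me is the trace argument familiar from parametric Lyapunov equations (Zhou et al., 2008). On $r$ integrators, a *quadratic* function that decays exponentially at rate $\mu$ in closed loop must somewhere grow at rate at least $(r-1)\mu$ in open loop. That argument does not apply to general value functions.

This paper makes three contributions. First, for constant control weights, it characterizes the $C^2$ plants that locally admit a nonnegative cost without a cross term (Theorem 1). Second, it proves an open-loop growth bound for every $C^1$ function with the prescribed decay on a plant in normal form (Theorem 2). Third, it shows that this bound determines the best possible coercivity of the cost up to absolute constants (Theorem 3). A corresponding obstruction persists when the decay is prescribed only within a factor (Corollary 1).

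*Notation:* $|\cdot|$ is the Euclidean norm, and $\mathcal P_d$ is the space of real polynomials of degree at most $d$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ refer to the approach to the origin, with the plant and design parameters fixed.

## 2. Problem Formulation

### 2.1. Designs with prescribed decay

Consider

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad f(0)=0, \tag{1}$$

with $f,g$ locally Lipschitz. In a learning scheme, $f$ is the identified model from which the cost is built. Fix $k_1,k_2>0$ and $0<\gamma_1<1<\gamma_2$, and put

$$W(v)=k_1v^{\gamma_1}+k_2v^{(\gamma_2+1)/2},\qquad P=\frac1{1-\gamma_1}>1 .$$

**Definition 1 (Design).** A *design* on a neighborhood $\Omega$ of the origin consists of a positive-definite $V\in C^1(\Omega)$, a continuous feedback $u_c$ with $u_c(0)=0$, and a cost

$$\ell(x,u)=L_2(x)+L_1(x)u+u^\top R(x)u .$$

On $\Omega\setminus\{0\}$ the coefficients are continuous, $R=R^\top\succ0$, and

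$$\min_u\big[\ell(x,u)+\nabla V^\top(f+gu)\big]=0,\quad\text{attained at }u=u_c(x), \tag{2}$$

$$\nabla V^\top(f+gu_c)=-W(V). \tag{3}$$

Condition (2) is equivalent to

$$\ell(x,u)=(u-u_c)^\top R(u-u_c)-\nabla V^\top(f+gu). \tag{4}$$

Hence any $V,u_c,R$ with the stated regularity that satisfy (3) define a design. For this design,

$$L_2=u_c^\top Ru_c-\nabla V^\top f,\qquad \min_u\ell=W(V)-\tfrac14\nabla V^\top gR^{-1}g^\top\nabla V. \tag{5}$$

Theorem 2 of Vu (2026a) takes $R$ constant and $u_c$ the minimum-effort solution of (3).

**Definition 2 (Coercivity).** For $0<\eta\le1$, a design is *$\eta$-coercive* if $\ell(x,u)\ge\eta\,u^\top R(x)u$ for all $x\in\Omega\setminus\{0\}$ and all $u$. It is *classical* if $L_1\equiv0$ and $L_2\ge0$, which is the case $\eta=1$.

Coercivity lets the optimal cost bound the control energy, through $\int u_c^\top Ru_c\,dt\le V(x_0)/\eta$.

**Lemma 1 (Coercivity limits open-loop growth).** *An $\eta$-coercive design satisfies $\nabla V^\top f\le\eta^{-1/2}W(V)$.*

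*Proof.* Put $s=1/(1+\sqrt\eta)$, so that $(1-s)^2=\eta s^2$. By (3) and (4),

$$0\le\ell(x,su_c)-\eta s^2u_c^\top Ru_c=sW(V)-(1-s)\nabla V^\top f .\qquad\square$$

### 2.2. The settling-time clock

Let $\Phi$ be the inverse of $v\mapsto\int_0^v ds/W(s)$. Then $\Phi(\tau)\sim(k_1\tau/P)^P$ as $\tau\downarrow0$. Consequently, for some $w_0>0$,

$$\Phi'(\tau)=W(\Phi(\tau))\sim w_0\tau^{P-1},\qquad W'(\Phi(\tau))\sim\frac{P-1}{\tau}. \tag{6}$$

Put $T=\Phi^{-1}(V)$. Fix a closed ball $\mathbb B\subset\Omega$ centered at the origin and a number $0<\tau_0<\min\{1,\min_{\partial\mathbb B}T\}$. For $0\le\tau\le\tau_0$, define

$$S_\tau=\{x\in\mathbb B:T(x)\le\tau\}.$$

If (3) holds, even with "$\le$", then $\dot T\le-1$ in closed loop away from the origin. Every closed-loop solution from $S_\tau$, held at the origin after arrival, therefore satisfies $x(t)\in S_{\tau-t}$ for $0\le t\le\tau$. Such solutions exist by Peano's theorem.

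Since $\nabla V(0)=0$, we have $V=o(|x|)$. Therefore

$$S_\tau\text{ contains a centered ball of radius }\varrho(\tau),\qquad \varrho(\tau)/\tau^P\to\infty . \tag{7}$$

**Remark 1.** At a maximizer of a nonzero linear form $\pi^\top x$ over $S_\tau$, $\tau>0$, the gradient $\nabla V$ is a nonzero multiple of $\pi$. The hypotheses of Lemma 3 in Vu (2026a) give $|g^\top\nabla V|\ge c|\nabla V|$ near the origin for some $c>0$. They therefore force $\operatorname{rank}g(0)=n$.

## 3. Classical Costs with a Constant Control Weight

**Theorem 1 (Full actuation is necessary and sufficient).** *Let $f,g\in C^2$ and let $R\succ0$ be constant. A classical design with weight $R$ exists on some neighborhood of the origin if and only if $\operatorname{rank}g(0)=n$.*

*Proof.* A linear change of input gives $R=I$. A design is classical exactly when $u_c=-\frac12g^\top\nabla V$ and

$$\nabla V^\top f-\tfrac12|g^\top\nabla V|^2+W(V)=0,\qquad |g^\top\nabla V|^2\le4W(V). \tag{8}$$

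Appendix A constructs a solution when $\operatorname{rank}g(0)=n$. For necessity, put $A=Df(0)$ and $B=g(0)$, and suppose that (8) holds with $\operatorname{rank}B<n$.

*Step 1: a direction of relative degree two.* By (6) and (8), $|u_c|=O(\tau^{(P-1)/2})$ on $S_\tau$. Gronwall's inequality, applied backward from the arrival time, gives

$$|x|=O(\tau^{(P+1)/2})=o(\tau)\quad\text{on }S_\tau . \tag{9}$$

Suppose that $\operatorname{Im}B$ were $A$-invariant, and let $\Pi$ be the orthogonal projection onto $(\operatorname{Im}B)^\perp$. In closed loop, $z=\Pi x$ would satisfy

$$\dot z=\Pi Az+O(|x|^2+|x||u_c|)=\Pi Az+O(\tau^P).$$

Then $|\Pi x|=O(\tau^{P+1})$ on $S_\tau$, contrary to (7). Hence there is a vector $\pi_0$ with

$$B^\top\pi_0=0,\qquad a:=B^\top A^\top\pi_0\neq0 .$$

*Step 2: an inequality along characteristics.* Let $x(t)$, with $x(0)\ne0$ near the origin, solve $\dot x=f+gv$ with $v=-g^\top\nabla V$. By (8),

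$$\dot V=-W(V)-\tfrac12|v|^2,\qquad -3\le\dot T\le-1 .$$

The solution reaches the origin at a time $t_*$ and extends backward until $T=\tau_0$. Define

$$\lambda(t)=\exp\Big(-\int_0^tW'(V(x(s)))\,ds\Big),\qquad \pi(t)=\frac{\nabla V(x(t))}{\lambda(t)},\qquad b(t)=g(x(t))^\top\pi(t).$$

We claim that

$$\dot\pi=-A(t)^\top\pi,\qquad A(t)=Df(x(t))+\sum_iv_i(t)Dg_i(x(t)). \tag{10}$$

Since $V$ is only $C^1$, we use a comparison argument. Fix $t_a<t_b<t_*$ and treat $v(t)$ as an open-loop input. For $\xi$ near $x(t_a)$, let $x^\xi$ be the response to this input from $\xi$ at time $t_a$. Let $z^\xi$ solve

$$\dot z=-W(z)-\tfrac12|v(t)|^2,\qquad z(t_a)=V(\xi).$$

By (8), $\nabla V^\top(f+gw)\ge-W(V)-\frac12|w|^2$ for every vector $w$. Hence $V(x^\xi(t_b))\ge z^\xi(t_b)$, with equality at $\xi=x(t_a)$. Both sides are differentiable in $\xi$, so their gradients agree there. This gives $Y^\top\pi(t_b)=\pi(t_a)$, where $Y$ is the transition matrix of $A(t)$ from $t_a$ to $t_b$, and proves (10).

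In particular, $\pi$ remains bounded as $t\uparrow t_*$. Using $v=-\lambda b$ and (8), we obtain

$$\frac{d}{dt}\frac{W(V)}{\lambda}=\tfrac12\dot\lambda|b|^2,\qquad \frac{W(V)}{\lambda}=-\tfrac12v^\top b-\pi^\top f\longrightarrow0\quad(t\uparrow t_*).$$

The inequality in (8) therefore becomes

$$\lambda(t)|b(t)|^2\le2\int_t^{t_*}|b(s)|^2\big(-\dot\lambda(s)\big)\,ds. \tag{11}$$

*Step 3: rescaling.* For small $\varepsilon>0$, let $x(0)$ maximize $\pi_0^\top x$ over $S_\varepsilon$. Then $T(x(0))=\varepsilon$, and $\pi(0)$ is a nonzero multiple of $\pi_0$. Since (10) and (11) are homogeneous in $\pi$, we normalize $\pi(0)=\pi_0$.

Fix any $C>0$. On $[-C\varepsilon,t_*)$ we have $A(t)=A+o(1)$ and, by (9), $g(x(t))=B+o(\varepsilon)$. Thus, uniformly on this interval,

$$b(t)=-ta+o(\varepsilon).$$

The functions $T(x(\varepsilon t))/\varepsilon$, extended by zero after arrival, are $3$-Lipschitz. Along a sequence $\varepsilon\to0$ they converge locally uniformly to a function $\sigma$ with $\sigma(0)=1$. Its slopes lie in $[-3,-1]$ until it vanishes at some $t_1\in[1/3,1]$.

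By (6), $\lambda(\varepsilon t)$ converges on $(-\infty,t_1)$ to

$$\bar\lambda(t)=\exp\Big(-\int_0^t\mu(s)\,ds\Big),\qquad \mu=\frac{P-1}{\sigma}.$$

Each $\lambda$ tends to zero at its arrival time, and so does $\bar\lambda$. After extension by zero, these monotone functions converge pointwise, so their Stieltjes measures converge weakly on bounded intervals. Dividing (11) by $\varepsilon^2|a|^2$ and passing to the limit gives

$$t^2\bar\lambda(t)\le2\int_t^{t_1}s^2\mu(s)\bar\lambda(s)\,ds,\qquad t\le0. \tag{12}$$

*Step 4: a moment contradiction.* For $t<t_1$, let $X_t\ge0$ be a random variable with $\Pr(X_t>s)=\bar\lambda(t+s)/\bar\lambda(t)$. Put $m_i(t)=\mathbb EX_t^i$. Then (12) reads

$$t^2\le2\big(t^2+2tm_1+m_2\big). \tag{13}$$

Since $\mu$ is strictly increasing, $m_1$ is strictly decreasing. Hence

$$m_2(t)=2\int_0^{t_1-t}\Pr(X_t>s)\,m_1(t+s)\,ds<2m_1(t)^2 . \tag{14}$$

This is the standard moment inequality for an increasing failure rate (Barlow and Proschan, 1975).

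Now consider the continuous function

$$\bar\lambda(t)\big(m_2+tm_1\big)=\int_t^{t_1}s(s-t)\mu(s)\bar\lambda(s)\,ds .$$

It is positive at $t=0$. For $t<0$, the range $s\ge0$ contributes at most $1+|t|$. The integrand is nonpositive on $[t,0]$, and the range $[t/2,t/4]$ contributes at most $-(P-1)|t|^3/[32(1+3|t|)]$. The function is therefore negative for large $|t|$, so $t=-m_2/m_1$ for some $t<0$.

At this time, (13) gives $t^2\ge2m_2$, that is, $m_2\ge2m_1^2$. This contradicts (14). $\square$

## 4. Open-Loop Growth of Fixed-Time Lyapunov Functions

Theorem 1 does not exclude a small cross term or a state-dependent weight. The remaining results quantify both possibilities for the following plants.

**Assumption 1 (Normal form).** The plant is

$$y^{(r)}=\theta(x)+G(x)u,\qquad x=(x_1,\dots,x_r)=(y,\dot y,\dots,y^{(r-1)}),$$

where $y\in\mathbb R^m$ and $r\ge2$. The maps $\theta,G$ are locally Lipschitz, $\theta(0)=0$, and $G(0)$ is invertible.

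Write

$$d=r-1,\qquad k=\lfloor d/2\rfloor,\qquad N=P-d .$$

In this section, $V$ is any positive-definite $C^1$ function and $u_c$ is any continuous feedback with

$$\nabla V^\top(f+gu_c)\le-W(V)\quad\text{on }\Omega. \tag{15}$$

### 4.1. Reduction to seminorms on polynomials

**Lemma 2 (Size of the sublevel sets).** *Under Assumption 1 and (15), let $M(\tau)=\max_{S_\tau}|x_r|$. Then $|x_i|\le M(\tau)\tau^{r-i}$ on $S_\tau$, and $M(\tau)/\tau^N\to\infty$ as $\tau\downarrow0$. If $|u_c|=O(T^\alpha)$ with $\alpha\ge0$, then $N>\alpha+1$. In particular, $N>1$.*

*Proof.* The first claim follows by integrating $\dot x_i=x_{i+1}$ backward from the arrival time. Its case $i=1$ and (7) give the second. If $|u_c|=O(T^\alpha)$, Gronwall's inequality gives $M(\tau)=O(\tau^{\alpha+1})$, which proves the third. $\square$

**Lemma 3 (Limiting seminorms).** *Suppose in addition that $\nabla V^\top f\le KW(V)$ on $\Omega$, with $K>0$. Then there are seminorms $h_\tau$ on $\mathcal P_d$, nondecreasing in $\tau\ge0$, such that for all $b,c\in\mathcal P_d$ and $s\ge0$,*

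$$h_\tau\big(c(\cdot-s)\big)\le h_{\tau+Ks}(c), \tag{16}$$

$$h_\tau\big(c(0)b-b(0)c\big)\le\int_0^\tau h_{\tau-t}\big(b'(t)c-b(t)c'\big)\,dt, \tag{17}$$

$$h_\tau(c)\le2\tau^N\sum_{i=0}^d\tau^i|c^{(i)}(0)|\qquad(\tau\ge1). \tag{18}$$

*Moreover, $h_\tau$ is a norm for all large $\tau$.*

*Proof.* Define $\langle c,x\rangle=\sum_{i=0}^d(-1)^ic^{(i)}(0)\,x_{r-i}\in\mathbb R^m$. Along every trajectory,

$$\frac d{dt}\langle c,x\rangle=c(0)\dot x_r-\langle c',x\rangle,\qquad \frac d{dt}\langle c(\cdot+t),x\rangle=c(t)\dot x_r . \tag{19}$$

Choose $\varepsilon_j\in[1/j,\tau_0]$ at which $M(\tau)/\tau^N$ is at least half its supremum over that interval. This is a one-sided version of the classical choice of Pólya peaks. By Lemma 2, $\varepsilon_j\to0$. Also,

$$M(\varepsilon_j\tau)\le2\tau^NM(\varepsilon_j)\qquad(1\le\tau\le\tau_0/\varepsilon_j).$$

Put

$$h^j_\tau(c)=\frac1{M(\varepsilon_j)}\max_{x\in S_{\varepsilon_j\tau}}\big|\langle c(\cdot/\varepsilon_j),x\rangle\big| .$$

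These seminorms are nondecreasing in $\tau$, satisfy (18) by Lemma 2, and have $h^j_1(1)=1$. Apply Helly's selection theorem for a countable dense set of polynomials. By a diagonal argument and (18), a subsequence converges for every $(\tau,c)$. Call the limit $h_\tau$.

By (19), the input cancels from the identity

$$\frac d{dt}\Big[c(0)\langle b(\cdot+t),x\rangle-b(t)\langle c,x\rangle\Big]=-\big\langle b'(t)c-b(t)c',x\big\rangle .$$

Apply it to $b(\cdot/\varepsilon_j)$ and $c(\cdot/\varepsilon_j)$, and integrate along a closed-loop solution from $S_{\varepsilon_j\tau}$. This proves (17) for $h^j$. Dominated convergence gives it for $h$.

For (16), write $\varepsilon=\varepsilon_j$ and apply $u=0$ from $x(0)\in S_{\varepsilon\tau}$ for a time $\varepsilon s$. Since $\dot T\le K$, the solution stays in $S_{\varepsilon(\tau+Ks)}$. There $\dot x_r=\theta(x)=O(M(\varepsilon))$. By (19),

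$$\big\langle c(\cdot/\varepsilon),x(\varepsilon s)\big\rangle-\big\langle c(\cdot/\varepsilon-s),x(0)\big\rangle=O\big(\varepsilon M(\varepsilon)\big),$$

uniformly in $x(0)$. Dividing by $M(\varepsilon)$ and passing to the limit gives (16).

Finally, (16) shows that the common kernel of the $h_\tau$ is invariant under $c\mapsto c(\cdot-s)$, and hence under differentiation. If it were nonzero, it would contain the constants, contrary to $h_1(1)=1$. The kernels are nested and finite-dimensional, so they are trivial for large $\tau$. $\square$

### 4.2. The lower bound

**Theorem 2 (Unavoidable open-loop growth).** *Under Assumption 1 and (15), suppose that $\nabla V^\top f\le KW(V)$ on $\Omega$ for some $K>0$. Then*

$$K\ge\max\Big\{\frac{3k}{10},\ \frac{k(k+2)}{7(N+1)}\Big\}. \tag{20}$$

*Proof.* We may assume $k\ge1$. Both estimates test (17) with the square of a Christoffel kernel. The facts used about orthogonal polynomials are in Szegő (1975).

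*First estimate.* By Lemma 3, $H(c)=\sup_\tau e^{-\tau}h_\tau(c)$ is a norm satisfying

$$H\big(c(\cdot-s)\big)\le e^{Ks}H(c),\qquad H\big(c(0)b-b(0)c\big)\le\int_0^\infty e^{-t}H\big(b'(t)c-b(t)c'\big)\,dt. \tag{21}$$

Put $\mu=k/2$. We may assume $K<\mu$.

The Laguerre polynomials $\mathrm{La}_j$ are orthonormal for $e^{-t}dt$ on $[0,\infty)$. They satisfy $\mathrm{La}_j(0)=1$, $\mathrm{La}_j'=-\sum_{i<j}\mathrm{La}_i$, and $\mathrm{La}_j(-s)\ge1+js$ for $s\ge0$. Thus $p=(k+1)^{-1}\sum_{j=0}^k\mathrm{La}_j$ has $p(0)=1$, $p(-s)\ge1+\mu s$, and

$$\int_0^\infty p^2e^{-t}dt=\frac1{k+1},$$

$$\int_0^\infty(2p'+\mu p)^2e^{-t}dt=\frac{\sum_{i=0}^k(\mu-2i)^2}{(k+1)^2}=\frac{7k^2+8k}{12(k+1)}\le\frac{7(k+1)}{12}.$$

For $b=p^2\in\mathcal P_d$, the Cauchy–Schwarz inequality gives

$$\int_0^\infty|b'+\mu b|\,e^{-t}dt\le\sqrt{7/12}<\tfrac45 .$$

Take $c=\int_0^\infty e^{-\mu s}b(\cdot-s)\,ds$. Then

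$$c'=b-\mu c,\qquad H(c)\le\frac{H(b)}{\mu-K},\qquad \mu c(0)\ge\int_0^\infty e^{-z}(1+z)^2dz=5 .$$

Since $b'(t)c-b(t)c'=(b'+\mu b)(t)\,c-b(t)\,b$, inequality (21) yields

$$c(0)H(b)\le\tfrac95H(c)+\frac{H(b)}{k+1}.$$

Multiplying by $\mu/H(b)$ gives $5\le\frac95\cdot\frac{\mu}{\mu-K}+\frac12$. Hence $K\ge3\mu/5=3k/10$.

*Second estimate.* Put $J=k(k+2)$. We may assume $7K<J$. With the Legendre polynomials $\mathrm{Le}_j$, now let

$$p(t)=\frac1{(k+1)^2}\sum_{j=0}^k(2j+1)\,\mathrm{Le}_j(1-2t).$$

Then $\int_0^1pq=q(0)/(k+1)^2$ for every $q\in\mathcal P_k$, and

$$p(0)=1,\qquad p'(0)=-\frac J2,\qquad |p(1)|=\frac1{k+1},\qquad |p'(1)|\le\frac J2 .$$

All derivatives of $\mathrm{Le}_j$ at $1$ are nonnegative. Hence $p''(0)\ge0$, and $p(-s)\ge1+Js/2$ for $s\ge0$. Integration by parts gives

$$\int_0^1(p')^2=p(1)p'(1)-p'(0)-\frac{p''(0)}{(k+1)^2}\le\frac{3J}4 .$$

Since $\int_0^1p^2=(k+1)^{-2}\le1/J$, it follows that $\int_0^1|(p^2)'|\le\sqrt3$.

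Define $b_\tau(t)=p(t/\tau)^2$ and $F(\tau)=h_\tau(b_\tau)$. Given $\tau>0$, set

$$\tau'=\frac{\tau}{1-7K/J},\qquad \delta=\frac{7\tau'}J,\qquad c=\frac1\delta\int_0^\delta b_{\tau'}(\cdot-s)\,ds .$$

Then $\tau+K\delta=\tau'$ and $c'=\big(b_{\tau'}-b_{\tau'}(\cdot-\delta)\big)/\delta$. By (16),

$$h_\tau(c)\le F(\tau'),\qquad h_\tau(c')\le\frac2\delta F(\tau').$$

Also $c(0)\ge\int_0^1(1+7z/2)^2dz=103/12$. Inequality (17) with $b=b_\tau$ now gives

$$\tfrac{103}{12}F(\tau)\le\big(1+\sqrt3+\tfrac27\big)F(\tau'),$$

so $F(\tau')\ge e\,F(\tau)$.

By Lemma 3, $F$ is positive for large $\tau$ and is $O(\tau^N)$ as $\tau\to\infty$. Iteration therefore forces $(1-7K/J)^{-N}\ge e$. Thus

$$\frac{7K}J\ge1-e^{-1/N}\ge\frac1{N+1}.\qquad\square$$

## 5. The Best Possible Coercivity

Let $\eta_*$ be the supremum of the numbers $\eta$ for which an $\eta$-coercive design exists on some neighborhood of the origin. For $\gamma_1>1-1/r$, define

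$$\kappa=\frac{r-1}{1-(r-1)(1-\gamma_1)}=d+\frac{d^2}N .$$

**Theorem 3 (Sharp order of coercivity).** *Suppose that Assumption 1 holds.*

*(i) A design exists if and only if $\gamma_1>1-1/r$. In that case,*

$$\frac1{(5\kappa)^2}\le\eta_*\le\Big(\frac{64}{\kappa}\Big)^2. \tag{22}$$

*(ii) For a prescribed constant weight $R$, a design that is $\eta$-coercive for some $\eta>0$ exists if and only if $\gamma_1>1-1/(2r-1)$. In that case, (22) also holds for the supremum over designs with this weight.*

*(iii) If $r\ge9$, there is no classical design, even with a state-dependent weight.*

*Proof. Impossibility.* Lemma 2 gives $N>1$, which is $\gamma_1>1-1/r$. If $R$ is constant and the design is $\eta$-coercive, then

$$\eta\,u_c^\top Ru_c\le\ell(x,u_c)=W(V).$$

Lemma 2 with $\alpha=(P-1)/2$ then gives $P>2d+1$, which is the condition in (ii).

By Lemma 1, inequality (20) holds with $K=\eta^{-1/2}\ge1$. If $r\ge9$, then $k\ge4$ and $K\ge6/5$, which proves (iii). For $k\ge1$,

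$$d\le2k+1\le8K,\qquad \frac{d^2}N\le\frac{4k(k+2)}N\le\frac{28K(N+1)}N\le56K .$$

For $k=0$ we have $\kappa\le2$. Hence $\kappa\le64K$ in all cases.

*Construction.* We use a weighted-Gramian controllability function, which is a known device (Korobov and Sklyar, 1990; Choque Rivero et al., 2004). What has to be established is the coercivity of the associated cost.

Linear changes of $u$ and then of $y$ reduce the prescribed weight, if any, and $G(0)$ to the identity. Write the plant as $\dot x=A_0x+B_0(\theta+Gu)$, where $(A_0,B_0)$ is the block integrator chain.

Take $\beta=N$ in case (i) and $\beta=P$ in case (ii). In both cases $1<\beta<2N-1$ and $\beta\ge N$. Put

$$\Lambda=\frac{r(r+\beta)}\beta\le4\kappa,\qquad c_0=\frac{2w_0\Lambda}{\beta},$$

$$Q(\tau)=c_0\int_0^\tau(\tau-t)^\beta e^{-A_0t}B_0B_0^\top e^{-A_0^\top t}\,dt .$$

Both $Q$ and $Q'$ are positive definite. Moreover, $Q(\tau)=\tau^{\beta+1}E_\tau Q(1)E_\tau$ with $E_\tau=\operatorname{diag}(\tau^{r-i}I_m)$. Hence the equation $x^\top Q(T)^{-1}x=1$ defines a continuous positive-definite function $T$, smooth away from the origin.

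Put $\pi=Q(T)^{-1}x$ and $\Xi=\pi^\top Q'(T)\pi$. Since $Q'(\tau)\succeq\beta Q(\tau)/\tau$,

$$\nabla T=\frac{2\pi}{\Xi},\qquad \Xi\ge\frac\beta T,\qquad |x|=O\big(T^{(\beta+1)/2}\big),\qquad |\pi|=O\big(T^{-d-(\beta+1)/2}\big). \tag{23}$$

Integration by parts gives $A_0Q+QA_0^\top=c_0\tau^\beta B_0B_0^\top-Q'$. With

$$u_0=-\tfrac12c_0T^\beta B_0^\top\pi,\qquad \zeta=\frac{c_0T^\beta|B_0^\top\pi|^2}{\Xi},$$

it follows that

$$\nabla T^\top A_0x=\zeta-1,\qquad \nabla T^\top B_0u_0=-\zeta. \tag{24}$$

The Jacobi polynomial of degree $j$ that is orthonormal for $(1-t)^\beta dt$ on $[0,1]$ has squared value $2j+\beta+1$ at $0$. Summing over $j<r$ shows that every vector polynomial $b$ of degree less than $r$ satisfies

$$|b(0)|^2\le r(r+\beta)\,T^{-\beta-1}\int_0^T(T-t)^\beta|b(t)|^2dt .$$

For $b(t)=B_0^\top e^{-A_0^\top t}\pi$, this gives $c_0|B_0^\top\pi|^2\le\beta\Lambda T^{-\beta-1}$. Therefore

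$$|u_0|^2\le\tfrac12w_0\Lambda^2T^{\beta-1},\qquad |B_0^\top\nabla T|^2\le\frac2{w_0}T^{1-\beta},\qquad 0\le\zeta\le\Lambda. \tag{25}$$

By (23), $\theta=O(T^{(\beta+1)/2})$, and hence $\nabla T^\top B_0\theta=O(T)$.

Now set

$$V=\Phi(T),\qquad u_c=G^{-1}(u_0-\theta),\qquad R=T^{P-\beta}I,$$

and define $\ell$ by (4). In case (ii), $R=I$. Equation (24) gives (3). Since $\beta>1$, the feedback tends to zero at the origin. By (6) and (23), $|\nabla V|=O(T^{N-(\beta+1)/2})\to0$, so $V\in C^1$. These data therefore form a design.

Substituting (6), (24) and (25) into (5) gives

$$\min_u\ell\ge\big(\tfrac12-o(1)\big)W(V),\qquad L_2\le\big(\tfrac12\Lambda^2+1+o(1)\big)W(V).$$

For $\eta=1/(\Lambda^2+3)$ and $x$ near the origin, it follows that

$$\min_u\big[\ell-\eta\,u^\top Ru\big]=\frac{\min_u\ell-\eta L_2}{1-\eta}\ge0 .$$

Finally, $\Lambda^2+3\le25\kappa^2$. $\square$

**Corollary 1 (Approximate decay).** *Under Assumption 1, let $\gamma_1>1-1/r$, allow state-dependent weights, and replace (3) by*

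$$W(V)\le-\nabla V^\top(f+gu_c)\le\Gamma\,W(V).$$

*A classical design then requires $\Gamma\ge\kappa/64$. One exists near the origin with $\Gamma=6\kappa$.*

*Proof.* The proof of Lemma 1 with $s=1/2$ gives $\nabla V^\top f\le\Gamma W(V)$. Since $\Gamma\ge1$, Theorem 2 yields $\kappa\le64\Gamma$ as above.

Conversely, use the preceding $T$ with $\beta=N$, put $a=11/10$, and take

$$V=\Phi(aT),\qquad u_c=2G^{-1}u_0,\qquad R=\frac{aW(V)}{c_0T^\beta\Xi}\,G^\top G .$$

Then $u_c=-\frac12R^{-1}g^\top\nabla V$, so $L_1=0$ in (4). By (24),

$$L_2=a\big(1+o(1)\big)W(V),\qquad -\dot V=a\big(1+\zeta+o(1)\big)W(V).$$

The claim follows from $0\le\zeta\le4\kappa$ and $\kappa\ge1$. $\square$

## 6. Examples

**Example 1 (Exponential decay is the borderline case).** For the double integrator $\dot x_1=x_2$, $\dot x_2=u$, take

$$\ell=\tfrac14x_1^2+u^2,\qquad V=\tfrac12x_1^2+x_1x_2+x_2^2,\qquad u_c=-\tfrac12x_1-x_2 .$$

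Then (2) holds and $\dot V=-V$. This underactuated plant thus admits a classical cost with exactly exponential decay. The failure rate in the proof of Theorem 1 is constant for such a decay, and (14) becomes an equality. By Theorem 1, no classical design with constant weight exists for any $\gamma_1<1$.

**Example 2 (The exponent $\gamma_1=3/4$).** This value is used in the simulation of Vu (2026a). For $y^{(r)}=u$, Theorems 1 and 3 give the following exact ranges.

| Requirement on the design | Feasible orders |
|---|---|
| None beyond Definition 1 | $r\le3$ |
| Constant weight, coercive for some $\eta>0$ | $r\le2$ |
| Constant weight, classical | $r=1$ |

## 7. Conclusion

With a constant control weight and an exactly prescribed fixed-time decay, a $C^2$ plant locally admits a classical cost precisely when it is fully actuated. For plants in normal form, the best coercivity has order $r^{-2}$ when $\gamma_1$ is close to $1$. It falls to order $r^{-4}$ as $\gamma_1$ approaches the existence threshold $1-1/r$. The impossibility results hold on every neighborhood of the origin, whereas the constructions are local. The constants have not been optimized, and the existence of classical designs with exact decay and state-dependent weights for $2\le r\le8$ is not settled here.

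## Appendix A. Proof of Sufficiency in Theorem 1

Let $R=I$ and $\operatorname{rank}g(0)=n$. A linear change of state gives $g(0)g(0)^\top=I$. We reduce (8) to a perturbed eikonal equation and solve it by characteristics.

Let $\Psi$ be the inverse of $v\mapsto\int_0^v(2W(s))^{-1/2}ds$. Then $\Psi'=\sqrt{2W(\Psi)}$ and

$$\frac{\rho}{\Psi'(\rho)}=O(\rho^\alpha),\qquad \alpha=\frac{2-2\gamma_1}{2-\gamma_1}\in(0,1).$$

Define

$$\mathcal H(\rho,x,\pi)=\sqrt{|g(x)^\top\pi|^2+\phi^2}-\phi,\qquad \phi=\frac{\pi^\top f(x)}{\Psi'(\rho)}.$$

This function is positively homogeneous of degree one in $\pi$. If $\mathcal H(\rho(x),x,\nabla\rho(x))=1$, then $V=\Psi(\rho(x))$ solves the equation in (8).

Write $\mathcal H(\rho,\rho\xi,\pi)=|\pi|+\mathcal E(\rho,\xi,\pi)$. Since $f(0)=0$ and $f,g\in C^2$, the function $\mathcal E(\rho,\cdot,\cdot)$ has $C^2$ norm $O(\rho^\alpha)$ on $\{|\xi|\le2,\ \frac12\le|\pi|\le2\}$.

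For a unit vector $\omega$, consider the equations $\partial_\rho x=\mathcal H_\pi$ and $\partial_\rho\pi=-\mathcal H_x$ with initial value $(0,\omega)$. With $x=\rho\xi$, they take the form

$$\xi(\rho)=\frac1\rho\int_0^\rho\Big(\frac{\pi}{|\pi|}+\mathcal E_\pi\Big)ds,\qquad \pi(\rho)=\omega-\int_0^\rho\mathcal E_\xi\,\frac{ds}s .$$

Consider continuous pairs on $[0,\rho_0]$ with $|\xi-\omega|\le1$ and $|\pi-\omega|\le1/4$, under the norm $\sup|\xi|+2\sup|\pi|$. For small $\rho_0$, the right-hand side maps this set into itself and has Lipschitz constant at most $2/3+O(\rho_0^\alpha)$. Its fixed point depends on $\omega$ in a $C^1$ manner, by the implicit function theorem. The integral equations show that $\xi-\omega$, $\pi-\omega$ and their derivatives along the unit sphere are all $O(\rho^\alpha)$.

The map $X(\rho\omega)=x(\rho,\omega)$ therefore has derivative tending to $I$ at the origin. It is thus a local $C^1$ diffeomorphism. Put $\rho(x)=|X^{-1}(x)|$.

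Euler's identity $\pi^\top\mathcal H_\pi=\mathcal H$ and the variational equations give

$$\pi^\top\partial_\rho x=\mathcal H,\qquad \partial_\rho\big(\pi^\top\partial_\omega x\big)=0 .$$

Since $\pi^\top\partial_\omega x\to0$ as $\rho\to0$, this product vanishes identically. Hence $\nabla\rho=\pi/\mathcal H$, and homogeneity gives $\mathcal H(\rho,x,\nabla\rho)=1$.

Finally, $|\nabla\rho|\to1$ and $\Psi'(0)=0$. Thus $V=\Psi(\rho)$ is $C^1$, and $u_c=-\frac12g^\top\nabla V$ is continuous and vanishes at the origin. Moreover,

$$|g^\top\nabla V|^2=\big(2+o(1)\big)W(V),$$

so the inequality in (8) holds near the origin. $\square$
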